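# The Price of Choosing the Penalty in the Deterministic Kalman Filter Estimator of a Decay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary Differential Equations fitted to time series are rarely exact. The Deterministic Kalman Filter estimator of Clairon and Brunel allows for this by adding a control to the equation, at a cost weighted by a penalty $\lambda$. We study how well $\lambda$ can be chosen when the noise is Gaussian and the true equation contains a forcing of order $n^{-1/2}$ with unknown $L^2$ norm. The regret of an estimator is the largest ratio between its local asymptotic mean squared error and the minimax error for a known bound on that norm.

We consider a real decay rate of a stable time-invariant linear system with $d$ states, one output and an unknown initial condition, observed on a long window. The smallest regret that can be guaranteed for all such systems is $(2\pi/e+o(1))\,d/\log d$ as $d\to\infty$. The lower bound holds for every estimator, and the Kalman estimator attains it with a data-driven penalty. With the best fixed penalty, the worst regret is of order $\kappa^d$, where $\kappa=3.2099\ldots$. Selection by the sum of squared errors, with a largest candidate tending to infinity, is equivalent to Nonlinear Least Squares. Its worst regret is infinite for every $d\ge2$.

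## 1 Introduction

Linear Ordinary Differential Equations (ODE) describe tracer experiments, chemical kinetics and compartmental systems. Usually only some of the states are measured, and the equations omit secondary mechanisms. Nonlinear Least Squares (NLS) fits exact solutions and takes no account of these omissions. Generalized Smoothing [16] fits approximate solutions, and the residual forcing can serve as a diagnostic [11]. The tracking estimator [4] computes this forcing by optimal control.

Clairon and Brunel [6] extended tracking to partially observed systems with unknown initial condition. Their Kalman estimator minimizes the distance to the data plus $\lambda$ times the energy of the control. They proved root-$n$ consistency when the model is correct, and observed in simulations that it improves on NLS when a forcing is present. They left open the theory of the misspecified case and the analysis of their choice of $\lambda$ by the Sum of Squared Errors (SSE).

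Our objective is to find how much robustness this method, or any other, can deliver. We work with Gaussian noise and a forcing whose norm is at most $\rho$ times the noise level $\sigma\sqrt{T/n}$. If $\rho$ is known, the Kalman estimator with $\lambda=\rho^{-2}$ is locally asymptotically minimax up to a factor $5/4$. The difficulty is that $\rho$ is unknown, and we measure the resulting loss by the regret.

Our main results concern a real decay rate in a stable, homogeneous, time-invariant system with one output and $d-1$ hidden states. We let $n\to\infty$, then take a long window $T$, and consider the worst system of dimension $d$.

| Procedure | Worst-case regret |
|---|---|
| Best estimator of any kind | $\sim\dfrac{2\pi}{e}\dfrac{d}{\log d}$ |
| Kalman estimator, penalty selected as in section 3.3 | $\sim\dfrac{2\pi}{e}\dfrac{d}{\log d}$ |
| Kalman estimator, best fixed penalty | between $\kappa^d/20$ and $5\kappa^d/2$ |
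| NLS, or the SSE rule with largest candidate tending to infinity | $\infty$ for $d\ge2$ |

In this class, the price of not knowing $\rho$ is thus bounded in terms of the number of states alone, however stiff the system is.

The statistical tools are known. Near optimality of linear estimators is due to Donoho [7], and was carried to locally misspecified moment models by Armstrong and Kolesár [2]. Our notion of regret is that of Tsybakov [19] and of Armstrong, Kline and Sun [1], who compute it for a restricted and an unrestricted estimator. The selection rule is Lepski's [12, 13], and the two-point lower bound follows [3, 13]. Cai and Low [5] express the cost of adaptation through a modulus of continuity, which has to be found in each problem.

What is new here is the computation of this modulus for an ODE, and the solution of the extremal problem over all systems of dimension $d$. Profiling the initial condition turns the risk into a geometric mean of Szegő type [10]. Related kernel formulas for the variance of estimated poles, in correctly specified models, appear in [14]. The extremal problem is settled by an inequality for rational functions, related to the sharp Remez inequality [18], and by a system built from a Chebyshev polynomial.

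Section 2 introduces the model and the risk. Section 3 treats the choice of $\lambda$ in a given linear model. Section 4 states the main theorems and proves the upper bounds, and section 5 constructs the extremal systems. The appendix contains the asymptotic expansions and two analytic lemmas.

## 2 Model and methodology

### 2.1 Model and Notations

We observe $Y_i=CX(t_i)+\epsilon_i$ for $i=1,\dots,n$. The $t_i$ are uniform on $[0,T]$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2I)$, and all are independent. Let $X_{\theta,x_0,u}$ solve
$$\dot x=A_\theta(t)x+r_\theta(t)+u(t),\qquad x(0)=x_0\in\mathbb R^d .$$
Write $\beta=(\theta,x_0)$ and $y_\beta=CX_{\theta,x_0,0}$. If $\Phi_\theta$ is the resolvent, then
$$CX_{\theta,x_0,u}=y_\beta+K_\theta u,\qquad K_\theta u(t)=C\int_0^t\Phi_\theta(t,s)u(s)\,ds .$$
At the reference value $\beta^*$, put $Y^*=y_{\beta^*}$, $K=K_{\theta^*}$ and $G=\partial y_\beta/\partial\beta$. Norms of functions are $L^2$ norms, $\top$ denotes the adjoint, and $c_\delta$ is a constant depending only on $\delta$. We set
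$$\sigma_n=\sigma\sqrt{T/n},\qquad Z_n(g)=\frac{T}{n\sigma_n}\sum_{i=1}^ng(t_i)^\top\epsilon_i .$$
We assume throughout:

- **C1:** $\Theta$ is compact and $\theta^*$ is interior. The functions $A_\theta(t)$, $r_\theta(t)$ and their first two $\theta$-derivatives are continuous in $(t,\theta)$.
- **C2:** For each $\theta$, the map $x_0\mapsto y_{(\theta,x_0)}$ is injective. Moreover $y_\beta=Y^*$ only for $\beta=\beta^*$, and $G$ is injective.
- **C3:** At $\beta^*$ and without forcing, the nonparametric proxy $\widehat Y$ satisfies $\|\widehat Y-Y^*\|=o_P(n^{-1/4})$. For every deterministic sequence $g_n\to g$ in $L^2$, it satisfies $\sigma_n^{-1}\langle g_n,\widehat Y-Y^*\rangle=Z_n(g)+o_P(1)$.

Appendix A checks C3 for regression splines under the rate conditions of [6].

### 2.2 The Kalman estimator and its influence function

Put $\tau=1/\lambda$. The estimator $\hat\beta_\tau$ of [6], with no prior on $x_0$, minimizes over $\Theta\times\mathbb R^d$
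$$\inf_u\big\{\|\widehat Y-y_\beta-K_\theta u\|^2+\lambda\|u\|^2\big\}=\big\langle\widehat Y-y_\beta,(I+\tau K_\theta K_\theta^\top)^{-1}(\widehat Y-y_\beta)\big\rangle. \tag{1}$$
The target $\psi=\ell^\top\beta$ is a coordinate of $\theta$, or a hidden coordinate $j$ of $x_0$ (one with $Ce_j=0$). We write $\hat\psi_\tau=\ell^\top\hat\beta_\tau$.

For $\tau\ge0$, let $g_\tau$ minimize
$$J_\tau(g)=\|g\|^2+\tau\|K^\top g\|^2\quad\text{over}\quad\mathcal I=\{g\in L^2:G^\top g=\ell\}.$$
Define
$$V(\tau)=\frac{\|g_\tau\|^2}{\|g_0\|^2},\quad B(\tau)=\frac{\|K^\top g_\tau\|^2}{\|g_0\|^2},\quad M(\tau)=V(\tau)+\tau B(\tau),\quad L(\tau)=1+\log M(\tau).$$

**Lemma 2.1.** *$V$ is nondecreasing and $B$ is nonincreasing. The function $M$ is concave and increases from $1$ to $\infty$, and $M(\tau)/\tau$ decreases to a positive limit. If $\tau'\le\tau$, then $\|g_\tau-g_{\tau'}\|\le\|g_\tau\|$.*

*Proof.* The inequalities $J_\tau(g_\tau)\le J_\tau(g_{\tau'})$ and $J_{\tau'}(g_{\tau'})\le J_{\tau'}(g_\tau)$ give the monotonicity of $V$ and $B$. The function $M$ is a minimum of affine functions with positive intercepts.

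We have $G\ell=Kf$, with $f=(\partial_{\theta_j}A)X_{\theta^*,x_0^*,0}+\partial_{\theta_j}r$ for a parameter and $f=A_{\theta^*}e_j$ for a hidden initial state. Hence $1=\langle K^\top g,f\rangle$ on $\mathcal I$, which bounds the slopes of these affine functions below.

Finally, let $P$ project onto the orthogonal complement of the range of $G$, and put $\Sigma=PKK^\top P$. Then
$$g_\tau=g_0-\tau(I+\tau\Sigma)^{-1}PKK^\top g_0,$$
and the two terms are orthogonal. Since $\tau/(1+\tau x)$ increases with $\tau$ for $x\ge0$, the spectral theorem gives $\|g_\tau-g_{\tau'}\|\le\|g_\tau-g_0\|\le\|g_\tau\|$. ∎

In particular, for $c>0$,
$$\min(1,c)M(\tau)\le M(c\tau)\le\max(1,c)M(\tau). \tag{2}$$

### 2.3 Misspecification, risk and regret

Let $P_{\gamma,v}$ be the law of the data when the parameter is $\beta^*+\sigma_n\gamma$ and the forcing is $\sigma_nv$. The risk of a sequence of estimators, in units of the Cramér–Rao bound, is
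$$R(\hat\psi,\rho)=\sup_{\gamma,\ \|v\|\le\rho}\ \sup_{b>0}\ \limsup_{n\to\infty}\mathbb E_{\gamma,v}\min\Big\{b,\frac{(\hat\psi-\psi^*-\sigma_n\ell^\top\gamma)^2}{\sigma_n^2\|g_0\|^2}\Big\}.$$
The minimax risk and the regret are
$$R^*(\rho)=\inf_{\hat\psi}R(\hat\psi,\rho),\qquad\Gamma(\hat\psi)=\sup_{\rho\ge0}\frac{R(\hat\psi,\rho)}{R^*(\rho)}.$$

The SSE rule of [6] selects $\lambda$ by minimizing $\sum_i|Y_i-y_{\hat\beta_{1/\lambda}}(t_i)|^2$. We apply it on deterministic finite grids whose largest element tends to infinity, in line with the requirement $\lambda_n\to\infty$ in [6, section 5].

**Proposition 2.2.** *Under $P_{\gamma,v}$, for finitely many fixed $\tau\ge0$, the errors $\sigma_n^{-1}(\hat\psi_\tau-\psi^*)-\ell^\top\gamma$ are jointly asymptotically Gaussian. Their means are $\langle K^\top g_\tau,v\rangle$ and their covariances are $\langle g_\tau,g_{\tau'}\rangle$. Thus*
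$$R(\hat\psi_\tau,\rho)=V(\tau)+\rho^2B(\tau).$$
*The SSE-selected estimator and the NLS estimator both equal $\hat\psi_0+o_P(n^{-1/2})$.*

The proof is in appendix A.

## 3 Choice of $\lambda$ in a given model

This section holds for every model satisfying C1–C3 and every $T$. In the proofs we rescale $\psi$ so that $\|g_0\|=1$.

### 3.1 Known size of the forcing

**Proposition 3.1.** *For every $\rho\ge0$,*
$$\max\Big\{\frac45M(\rho^2),\,M(\rho^2/\pi^2)\Big\}\le R^*(\rho)\le M(\rho^2)=R(\hat\psi_{\rho^2},\rho).$$

*Proof.* The upper bound is Proposition 2.2. The optimality condition for $g_\tau$ reads $(I+\tau KK^\top)g_\tau=G\gamma_\tau$ for some $\gamma_\tau$. Then $\ell^\top\gamma_\tau=\langle g_\tau,G\gamma_\tau\rangle=M(\tau)$. Consider the family
$$(\gamma,v)=(\xi\gamma_\tau,\,-\xi\tau K^\top g_\tau),\qquad\xi\in\mathbb R. \tag{3}$$
It has output shift $G\gamma+Kv=\xi g_\tau$, target shift $\xi M$ and forcing norm $|\xi|\tau\sqrt B$. By (8) in appendix A, its limit experiment is one observation from $\mathcal N(\xi\sqrt V,1)$.

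If $R(\hat\psi,\rho)$ is finite, then $\sigma_n^{-1}(\hat\psi-\psi^*)$ is tight. By Le Cam's third lemma, it converges in law under every $\xi$ along a common subsequence. The limits are the laws of a randomized estimator in the limit experiment [20, chapter 9]. This estimator has mean squared error at most $R(\hat\psi,\rho)$ for $|\xi|\le\bar\xi=\rho/(\tau\sqrt B)$.

For one observation from $\mathcal N(\xi\sqrt V,1)$ with $|\xi|\le\bar\xi$, the minimax risk for $\xi$ is at least $\frac45(V+\bar\xi^{-2})^{-1}$ by [8]. It is also at least $(V+\pi^2\bar\xi^{-2})^{-1}$, by the van Trees inequality with a squared cosine prior [9]. Multiply by $M^2$, and take $\tau=\rho^2$ and $\tau=\rho^2/\pi^2$ respectively. For $\rho=0$, take $\tau=0$ and $\bar\xi=\infty$. ∎

### 3.2 A lower bound for an unknown size

**Proposition 3.2.** *For $\delta\in(0,1)$ there is $L_\delta$, depending only on $\delta$, such that if $L(\tau)\ge L_\delta$, every estimator satisfies*
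$$\Gamma(\hat\psi)\ge2(1-\delta)^4\,\frac{L(\tau)M(\tau)}{M(2L(\tau)\tau)}.$$

*Proof.* We may assume $\Gamma\le2L$. In the family (3), take $\xi^2=2(1-\delta)L/M$ with $\xi>0$. The target shift $\Delta=\xi M$ satisfies $\Delta^2=2(1-\delta)LM$, and $\|v\|^2\le2L\tau$.

Let $W$ be the limit estimator. Since $R^*(0)=1$, we have $\mathbb E_0W^2\le2L$. Therefore
$$P_0(|W|>\delta\Delta)\le\frac1{\delta^2(1-\delta)M}=c_\delta e^{-L}.$$
The upper normal quantile at this level is $(1+o(1))\sqrt{2L}$ as $L\to\infty$. The shift in the mean is only $\xi\sqrt V\le\sqrt{2(1-\delta)L}$. By the Neyman–Pearson lemma, $P_\xi(|W|>\delta\Delta)\le\delta$ once $L\ge L_\delta$.

Thus $\mathbb E_\xi(W-\Delta)^2\ge(1-\delta)^3\Delta^2$. Divide by $R^*(\sqrt{2L\tau})\le M(2L\tau)$. ∎

### 3.3 A selection rule

Fix $\delta\in(0,1]$ and an integer $m$. For $1\le k\le m$, define $\tau_k$ by $M(\tau_k)=M_k=e^{k\delta}$, and put
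$$L_k=1+k\delta,\qquad z_k=(\sqrt2+4\delta)\sqrt{L_kM_k}.$$
We select the largest penalty whose estimate agrees with those of all smaller penalties:
$$\hat k=\min\big\{k\le m:\ |\hat\psi_{\tau_k}-\hat\psi_{\tau_l}|\le\sigma_n\|g_0\|z_l\ \text{ for all }k<l\le m\big\},\qquad\hat\psi^{\rm sel}=\hat\psi_{\tau_{\hat k}}.$$
The quantities $\tau_k$ and $\|g_0\|$ are computed at a preliminary root-$n$ estimate of $\beta^*$, and $\sigma$ may be replaced by a consistent estimate. This does not change the limit law (appendix A).

**Proposition 3.3.** *Let $m$ be large enough that $M_m/\tau_m\le2\lim_{x\to\infty}M(x)/x$. For every $\tau\ge0$ and $\rho^2=\delta^2\tau L(\tau)$,*
$$R(\hat\psi^{\rm sel},\rho)\le\big\{e^\delta(\sqrt2+6\delta)\sqrt{L(\tau)}+c_\delta\big\}^2M(\tau).$$

*Proof.* Let $W_1,\dots,W_m$ be the limiting Gaussian errors. Each difference is either identically zero or has a density, so the continuous mapping theorem applies to the rule. The variance of $W_l$ is at most $M_l$, and its squared mean is at most $\rho^2M_l/\tau_l$.

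Write $L=L(\tau)$ and $M=M(\tau)$. Let $k$ be the first index with $\tau_k\ge\tau$, or $k=m$ if there is none. Then $M_k\le e^\delta M$ and $L_k\le e^\delta L$. If $\tau_l\ge\tau$, Lemma 2.1 gives $|\mathbb EW_l|\le\delta\sqrt{LM}$. By the choice of $m$, we have $|\mathbb EW_k|\le2\delta\sqrt{LM}$ in all cases.

On $\{\hat k\le k\}$ we have $|W_{\hat k}|\le z_k+|W_k|$. The root mean square of the right side is at most $e^\delta(\sqrt2+6\delta)\sqrt{LM}+\sqrt{eM}$.

If $\hat k=j>k$, then $|W_{j-1}-W_l|>z_l$ for some $l\ge j$. This difference has mean at most $2\delta\sqrt{L_lM_l}$ in absolute value, and variance at most $M_l$ by Lemma 2.1. Hence
$$P(\hat k=j)\le\sum_{l\ge j}2e^{-(1+\delta)^2L_l}\le c_\delta M_j^{-(1+\delta)^2}.$$
Hölder's inequality with exponents $1+1/\delta$ and $1+\delta$ gives $\mathbb E[W_j^2\mathbf 1_{\hat k=j}]\le c_\delta L_jM_j^{-\delta}$. The sum over $j$ is bounded by a constant depending only on $\delta$. ∎

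## 4 Decay rates and the number of hidden states

Let $\mathcal S_d$ be the class of models satisfying C1–C2 with the following properties.

- There are $d$ states and one output, $A_\theta$ is constant in time, and $r_\theta=0$.
- The characteristic polynomial of $A_\theta$ is $\chi_\theta(s)=\chi^0(s)\prod_{k=1}^p(s+\theta_k)$, where $\chi^0$ is known and may equal $1$.
- The roots of $\chi=\chi_{\theta^*}$ have negative real parts. Each $-\theta_k^*$ is a simple root, and $e^{-\theta_k^*t}$ has a coefficient $c_k\ne0$ in $Y^*$.

The target is $\psi=\theta_1$. From now on we write $A=A_{\theta^*}$ and drop the star from $\theta_k^*$.

### 4.1 A closed form for the risk

Define the squared gain from forcing to output, and a Cauchy weight:
$$w(\omega)=|C(i\omega I-A)^{-1}|^2,\qquad\mu(d\omega)=\frac{\theta_1\,d\omega}{\pi(\theta_1^2+\omega^2)}.$$
Put $w_{\rm ar}=\int w\,d\mu$, $w_{\rm geo}=\exp\int\log w\,d\mu$, and
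$$M_\infty(\tau)=\exp\int\log(1+\tau w)\,d\mu. \tag{4}$$

**Theorem 4.1.** *For every model in $\mathcal S_d$, $M(\tau)/M_\infty(\tau)\to1$ as $T\to\infty$, uniformly in $\tau\ge0$. For each fixed $\tau$,*
$$V(\tau)\to M_\infty(\tau)\int\frac{d\mu}{1+\tau w},\qquad B(\tau)\to M_\infty(\tau)\int\frac{w\,d\mu}{1+\tau w}.$$

So the Kalman estimator with $\lambda=\rho^{-2}$ has as limiting risk the geometric mean of $1+\rho^2w$, and NLS has its arithmetic mean.

*Proof.* We first minimize $J_\tau$ on $[0,\infty)$. By observability, the sensitivities with respect to $x_0$ span the solutions of $\chi(d/dt)y=0$. Differentiating $\chi_\theta(d/dt)y_\beta=0$ shows that $\partial_{\theta_k}y=-c_kte^{-\theta_kt}$ modulo this space.

Let $\tilde g$ be the Laplace transform of $g$, an element of the Hardy space $H^2$ of the right half-plane. Then $g\in\mathcal I$ exactly when $\tilde g$ vanishes at the roots of $\chi(-s)$ with multiplicity, $\tilde g'(\theta_k)=0$ for $k\ge2$, and $c_1\tilde g'(\theta_1)=1$. Equivalently,
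$$\tilde g=\mathcal Bf,\qquad\mathcal B(s)=\frac{\chi(-s)}{\chi(s)}\prod_{k\ge2}\frac{s-\theta_k}{s+\theta_k},\qquad f\in H^2,\quad f(\theta_1)=f_0:=\frac1{c_1\mathcal B'(\theta_1)}.$$

Extend $g$ by zero to negative times. The convolution $\int_t^\infty e^{A^\top(s-t)}C^\top g(s)\,ds$ equals $K^\top g(t)$ for $t\ge0$. It vanishes for $t<0$, because $g$ is orthogonal to the sensitivities with respect to $x_0$. Since $|\mathcal B(i\omega)|=1$, Plancherel's theorem gives
$$J_\tau(g)=\frac1{2\pi}\int(1+\tau w(\omega))\,|f(i\omega)|^2d\omega .$$

Factor $1+\tau w=|\Psi(i\omega)|^2$, where $\Psi$ is real rational and both $\Psi$ and $1/\Psi$ are bounded in the right half-plane. An element of $H^2$ with a prescribed value at $\theta_1$ has least norm when it is a multiple of the kernel $1/(s+\theta_1)$. The minimizer therefore satisfies
$$\Psi f=f_0\Psi(\theta_1)\frac{2\theta_1}{s+\theta_1},\qquad\frac{|f(i\omega)|^2}{2\pi}\,d\omega=2\theta_1f_0^2\,\Psi(\theta_1)^2\frac{\mu(d\omega)}{1+\tau w}.$$
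Poisson's formula gives $\Psi(\theta_1)^2=M_\infty(\tau)$. This proves the three formulas for $T=\infty$.

Now write $\mathcal I_T$ for the constraint set and $j_T(\tau)$ for the minimum of $J_\tau$ on it. The sets $\mathcal I_T$ increase with $T$. Their union is dense in $\mathcal I_\infty$: truncate, then restore the finitely many constraints with fixed compactly supported functions. Thus $j_T\downarrow j_\infty$, uniformly on compact sets by Dini's theorem. The minimizers converge, since their squared distance in the norm $J_\tau^{1/2}$ is $j_T-j_\infty$.

For $\tau\ge\bar\tau$, monotonicity of $j_T(\tau)/\tau$ gives
$$1\le\frac{j_T(\tau)}{j_\infty(\tau)}\le\frac{j_T(\bar\tau)/\bar\tau}{\lim_{x\to\infty}j_\infty(x)/x}.$$
The denominator is $2\theta_1f_0^2w_{\rm geo}>0$. Taking $\bar\tau$ and then $T$ large proves uniformity on $[0,\infty)$. ∎

### 4.2 The worst-case regret

**Theorem 4.2.** *There is a sequence $\eta_d\to0$ such that, for $d\ge2$:*

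1. *For every model in $\mathcal S_d$ and all sufficiently large $T$, the rule of section 3.3, with $\delta$ depending only on $d$ and $m$ large enough, satisfies*
$$\Gamma(\hat\psi^{\rm sel})\le(1+\eta_d)\frac{2\pi}e\frac d{\log d}.$$
2. *There is a model in $\mathcal S_d$ for which, for all sufficiently large $T$, every estimator satisfies*
$$\Gamma(\hat\psi)\ge(1-\eta_d)\frac{2\pi}e\frac d{\log d}.$$

For the other two procedures, define $\kappa=3.2099\ldots$ by
$$\log\kappa=\int_{\mathbb R}\frac{|x|\,dx}{\pi\cosh x},$$
which is $4/\pi$ times Catalan's constant.

**Theorem 4.3.** *Let $d\ge2$.*

1. *For every model in $\mathcal S_d$, the fixed penalty $\lambda=w_{\rm geo}$ gives $\limsup_{T\to\infty}\Gamma\le\frac52\kappa^d$. For some model in $\mathcal S_d$ and all sufficiently large $T$, every fixed penalty gives $\Gamma\ge\kappa^d/20$.*
2. *For every model in $\mathcal S_d$, the regret of NLS and of the SSE rule satisfies*
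$$\frac{w_{\rm ar}}{w_{\rm geo}}\le\liminf_{T\to\infty}\Gamma\le\limsup_{T\to\infty}\Gamma\le\frac54\frac{w_{\rm ar}}{w_{\rm geo}}.$$
*The ratio $w_{\rm ar}/w_{\rm geo}$ is unbounded on $\mathcal S_d$.*

We prove here the assertions that hold for every model. The extremal models are given in section 5.

*Proof of Theorem 4.2, part 1.* Fix $\delta$, and put
$$\varepsilon=\delta^2/\pi^2,\qquad\Lambda(\tau)=\frac{L(\tau)M(\tau)}{M(\varepsilon L(\tau)\tau)}.$$
Propositions 3.1 and 3.3, together with (2), give
$$\Gamma(\hat\psi^{\rm sel})\le\Big\{e^\delta(\sqrt2+6\delta)\sup_\tau\sqrt{\Lambda(\tau)}+c_\delta\Big\}^2. \tag{5}$$
By Theorem 4.1 and (2), replacing $M$ by $M_\infty$ changes $\Lambda$ by a factor that tends to $1$ uniformly as $T\to\infty$. We make this replacement.

Let $q=\mu\{\tau w>1\}$. Since $\log(1+x)\le\log2+\log^+x$, Lemma B.1 gives
$$L\le2+d\log\frac{1+\sin(\pi q/2)}{1-\sin(\pi q/2)}. \tag{6}$$
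If $\varepsilon L\le2$, then $\Lambda\le2/\varepsilon$ by (2). Otherwise $(1+\varepsilon L\tau w)/(1+\tau w)$ is at least $\varepsilon L/2$ on $\{\tau w>1\}$ and at least $1$ elsewhere. Formula (4) then gives
$$\Lambda\le(2/\varepsilon)^qL^{1-q}. \tag{7}$$

These two bounds compete: $L$ can be large only if $q$ is not too small, and a large $q$ reduces the exponent in (7). The logarithm in (6) is $\pi q+O(q^3)$ near zero, and $O(1/(1-q))$ throughout. Fix a small $\eta>0$ and let $d$ be large.

- If $q\le d^{-\eta}$, then $L=O(d^{1-\eta})$.
- If $q\ge\eta$, then $L^{1-q}=O(d^{1-\eta})$, because $(1-q)^{-(1-q)}\le e^{1/e}$.
- Otherwise $L\le(1+O(\eta))\pi qd$ and $qd\ge d^{1-\eta}$. Hence
$$L^{1-q}\le(1+O(\eta))\,\pi d\,q\,d^{-(1-\eta)q}\le(1+O(\eta))\frac{\pi d}{e\log d}.$$

The factor $(2/\varepsilon)^q$ is at most $2/\varepsilon$ in the first two cases and at most $(2/\varepsilon)^\eta$ in the third. Let $d\to\infty$ and then $\eta\to0$. For fixed $\delta$ we obtain $\sup_\tau\Lambda\le(\pi/e+o(1))d/\log d$, uniformly on $\mathcal S_d$. Insert this in (5) and let $\delta$ tend to zero slowly with $d$. ∎

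*Proof of the general bounds in Theorem 4.3.* Jensen's inequality gives $M_\infty(x)\ge1+xw_{\rm geo}$, and $M_\infty(x)/x\to w_{\rm geo}$ as $x\to\infty$. The risk of NLS is $1+\rho^2B(0)$, and $B(0)\to w_{\rm ar}$ as $T\to\infty$. The bounds of part 2 follow from Proposition 3.1 and Theorem 4.1.

For $\tau_0=1/w_{\rm geo}$, the risk is at most $M(\tau_0)\max(1,\rho^2w_{\rm geo})$. Hence $\limsup_T\Gamma\le\frac54M_\infty(\tau_0)$. Lemma B.2 gives $M_\infty(\tau_0)\le2\kappa^d$. ∎

**Remark 4.4.** Part 2 also limits the possible gain over NLS. Suppose that $A+A^\top\preceq-2\alpha I$ with $\alpha>0$. Put $H(s)=C(sI-A)^{-1}$ and $z=H(\theta_1)$. Subharmonicity gives $w_{\rm geo}\ge|z|^2$. The function $H(s)-z=(\theta_1-s)z(sI-A)^{-1}$ has $\mu$-mean zero, so
$$w_{\rm ar}=|z|^2+2\theta_1\int_0^\infty|ze^{At}|^2dt\le(1+\theta_1/\alpha)\,w_{\rm geo}.$$
For the slowest rate of a symmetric system in $\mathcal S_d$, as $T\to\infty$, no estimator improves the risk of NLS by more than a factor $5/2$, whatever $d$ is.

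## 5 Extremal examples

### 5.1 Systems with a prescribed gain

Put $N=d-1$ and take $\theta_1=1$.

**Lemma 5.1.** *Let $\phi\ne0$ be a real polynomial of degree at most $N$, and let*
$$w_0(\omega)=\frac{|\phi(i\omega)|^2}{\omega^{2N}(1+\omega^2)}.$$
*There is a sequence of models in $\mathcal S_d$ for which $\log w\to\log w_0$ in $L^1(\mu)$.*

*Proof.* Take $p=d$ and true rates $(1,\varepsilon,2\varepsilon,\dots,N\varepsilon)$ with $N\varepsilon<1$. Let $\Theta$ be a product of small disjoint intervals around them. Define $b\in\mathbb R^d$ by $\phi/\chi=\sum_kb_k/(s+\theta_k)$, and let $S=(bb^\top+\eta I)^{1/2}$ with $\eta>0$. Keeping $S$ fixed as $\theta$ varies, set
$$A_\theta=-S^{-1}\operatorname{diag}(\theta)S,\qquad C=\mathbf 1^\top S,\qquad x_0^*=S^{-1}\mathbf 1 .$$
The outputs are sums of $d$ exponentials with distinct rates, and $Y^*=\sum_ke^{-\theta_kt}$. The model therefore belongs to $\mathcal S_d$. Its gain is
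$$w=\Big|\frac{\phi(i\omega)}{\chi(i\omega)}\Big|^2+\eta\sum_k\frac1{\omega^2+\theta_k^2}.$$
Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. Both limits are monotone, and all the logarithms are $\mu$-integrable. ∎

Along this sequence, $w_{\rm geo}$, $M_\infty(\tau)$ and $\int(1+\tau w)^{-1}d\mu$ converge to their values for $w_0$. Indeed, the integrands are Lipschitz functions of $\log(\tau w)$. It is therefore enough to compute with $w_0$.

### 5.2 A Chebyshev system

*Proof of Theorem 4.2, part 2.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and let $a=\pi/(2\log d)$. The function $\omega^N\mathsf T_N(a/\omega)$ is an even polynomial of degree at most $N$. So Lemma 5.1 applies to
$$w_0(\omega)=\frac{\mathsf T_N(a/\omega)^2}{1+\omega^2}.$$
For $|\omega|\ge a$ we have $w_0\le1$. The band $|\omega|<a$ has measure $q=\frac2\pi\arctan a\sim1/\log d$. On this band,
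$$\tfrac12e^{Nu}\le|\mathsf T_N(a/\omega)|\le e^{Nu},\qquad u=\operatorname{arccosh}(a/|\omega|),\qquad\int_{-a}^au\,d\omega=\pi a .$$
Take $\tau=d^{-2}$. Then $\log(1+\tau w_0)$ equals $2Nu+O(\log d)$ on the band, and is at most $d^{-2}$ outside it. Thus
$$L(\tau)=2N\int_{-a}^au\,d\mu+O(1)\sim2Na\sim\frac{\pi d}{\log d}.$$
Moreover,
$$\frac{M_\infty(2L\tau)}{M_\infty(\tau)}\le(2L)^q(1+2L\tau)\longrightarrow e .$$

For each $d$, choose a model far enough along the sequence of Lemma 5.1, and then take $T$ large. By Theorem 4.1 and Proposition 3.2, every estimator has regret at least
$$(1-\delta)^4\Big(\frac{2\pi}e-o(1)\Big)\frac d{\log d}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### 5.3 A chain of integrators

*End of the proof of Theorem 4.3.* Take $\phi=1$ in Lemma 5.1. Then $w_{\rm geo}\to1/4$, while $w_{\rm ar}\to\infty$ by Fatou's lemma. This completes part 2.

For part 1, put $\tau_0=1/w_{\rm geo}$ and $\alpha=\int\tau_0w(1+\tau_0w)^{-1}d\mu$. If $\tau\ge\tau_0$, taking $\rho=0$ gives $\Gamma(\hat\psi_\tau)\ge V(\tau_0)$. If $\tau\le\tau_0$, letting $\rho\to\infty$ gives $\Gamma(\hat\psi_\tau)\ge B(\tau_0)/\lim_x(M(x)/x)$. By Theorem 4.1,
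$$\liminf_{T\to\infty}\inf_\tau\Gamma(\hat\psi_\tau)\ge\min(\alpha,1-\alpha)\,M_\infty(\tau_0).$$

For the limiting gain, $\tau_0w_0=4\omega^{-2N}/(1+\omega^2)$. This is at least $2$ on $|\omega|\le1$, a set of measure $1/2$. It is at most $1$ on $|\omega|\ge\sqrt3$, a set of measure $1/3$. Hence $\min(\alpha,1-\alpha)\ge1/6$.

Under $\mu$, the variable $\log|\omega|$ has density $1/(\pi\cosh x)$. Therefore
$$\log M_\infty(\tau_0)\ge\int_{-1}^1\log(\omega^{-2N})\,d\mu=N\log\kappa .$$
Finally, $\kappa^{d-1}/6>\kappa^d/20$. ∎

### 5.4 A positive chain

The order $d/\log d$ already occurs in a simple model of dividing cells, where only the last generation $x_1$ is counted. For large $d$, let $a=1/\log d$ and
$$\dot x_1=-\theta x_1+2ax_2,\qquad\dot x_k=-ax_k+2ax_{k+1}\quad(2\le k\le d),\qquad x_{d+1}=0,$$
with $\theta^*=1$ and $x_0^*=e_1$. Then
$$w=\frac1{1+\omega^2}\sum_{j=0}^{d-1}\Big(\frac{4a^2}{a^2+\omega^2}\Big)^j .$$
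We have $w\ge2^{d-2}$ for $|\omega|\le a$, $w\le2$ for $|\omega|\ge3a$, and $w\le4^d$ everywhere. For $\tau=1/d$, it follows that $L\asymp ad$ and that $M_\infty(2L\tau)/M_\infty(\tau)\le(2L)^{2a}(1+4L\tau)$ is bounded. By Proposition 3.2, for large $T$ every estimator has regret at least a constant times $d/\log d$.

## 6 Discussions

Under local $L^2$ misspecification, the family of estimators of [6] leaves little room for improvement. With a known bound on the forcing, no estimator reduces its risk by more than 20%. With an unknown bound, a member selected from the data attains the optimal worst-case regret for decay rates, including the leading constant as $d\to\infty$. The selection rule, however, matters a great deal. The SSE rule scores each candidate by the unperturbed model, so it returns to NLS when large penalties are available.

The order of the limits is part of the results. The sample size tends to infinity first, and the required window and grid size depend on the model. The bounds also concern squared error, which charges for rare large deviations. Section 3 applies to time-varying systems, several outputs and hidden initial states. We have evaluated the regret in terms of $d$ only on $\mathcal S_d$.

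## Appendix

### A Asymptotic expansions

**Regression splines.** Suppose $Y^*$ is $C^s$. Use splines of order at least $s$ on uniform knots, with dimension $D$ satisfying $\sqrt nD^{-s}\to0$ and $D^4/n\to0$. We argue as in [15], for each output.

Let $\mathbf p$ be an orthonormal basis, so that $\sup|\mathbf p|^2=O(D)$. The matrix $Q=\frac Tn\sum\mathbf p(t_i)\mathbf p(t_i)^\top$ satisfies $\mathbb E\|Q-I\|^2=O(D^2/n)$. Up to an $L^2$ error $O_P(D^{-s})$,
$$\widehat Y-Y^*=\mathbf p^\top Q^{-1}\frac Tn\sum_i\mathbf p(t_i)\epsilon_i .$$
This function has norm $O_P(\sqrt{D/n})$. Its inner product with $g_n$ is $\sigma_nZ_n(\mathbf p^\top Q^{-1}\langle\mathbf p,g_n\rangle)$. The argument of $Z_n$ tends to $g$ in empirical norm, in probability. Conditioning on the design gives C3.

**Proof of Proposition 2.2.** Put $r=\|\widehat Y-Y^*\|$. For bounded $\tau$, the operators $\mathcal W_\theta=(I+\tau K_\theta K_\theta^\top)^{-1}$ are uniformly positive and smooth in $\theta$. Comparing (1) at $\hat\beta_\tau$ and at $\beta^*$ gives $\|y_{\hat\beta_\tau}-Y^*\|=O(r)$.

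By C1–C2, $\hat x_0$ is bounded and $\hat\beta_\tau\to\beta^*$ as $r\to0$. Injectivity of $G$ then gives $|\hat\beta_\tau-\beta^*|=O(r)$. The first-order condition becomes
$$G^\top\mathcal W_{\theta^*}\{\widehat Y-Y^*-G(\hat\beta_\tau-\beta^*)\}=O(r^2).$$
Since $g_\tau=\mathcal W_{\theta^*}G(G^\top\mathcal W_{\theta^*}G)^{-1}\ell$, we obtain
$$\hat\psi_\tau-\psi^*=\langle g_\tau,\widehat Y-Y^*\rangle+O(r^2),$$
uniformly for bounded $\tau$ and for any $\ell$. By C3, this equals $\sigma_n\{Z_n(g_\tau)+o_P(1)\}$, also along deterministic sequences $\tau_n\to\tau$.

The same holds with $\hat\tau=\tau+O_P(n^{-1/2})$, because $g_\tau$ is locally Lipschitz in $\tau$. This covers the estimated grid of section 3.3, since $M$ is $C^1$ in $(\beta^*,\tau)$ and $\partial_\tau M=B>0$.

Under $P_{\gamma,v}$, the output is $Y^*+\sigma_n(G\gamma+Kv)+O(\sigma_n^2)$, uniformly in time. Thus, under $P_{0,0}$,
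$$\log\frac{dP_{\gamma,v}}{dP_{0,0}}=Z_n(G\gamma+Kv)-\frac12\|G\gamma+Kv\|^2+o_P(1). \tag{8}$$
Le Cam's third lemma gives the stated Gaussian limits.

For the last assertion, write $\mathrm{SSE}(\beta)=\sum|Y_i-y_\beta(t_i)|^2$. On shrinking neighbourhoods of $\beta^*$, Taylor's formula gives, uniformly,
$$\sigma^{-2}\{\mathrm{SSE}(\beta^*+\sigma_n\gamma)-\mathrm{SSE}(\beta^*)\}=\|G\gamma\|^2-2Z_n(G\gamma)+o_P(1+|\gamma|^2). \tag{9}$$
The largest candidate has $\tau_n\to0$, so it minimizes the quadratic in (9) up to $o_P(1)$.

Let $\tilde\beta$ be any estimator whose SSE is no larger than that of this candidate. It is consistent by C2, because $\mathrm{SSE}/n$ is a quadratic polynomial in $x_0$ whose coefficients converge uniformly in $\theta$. Strict convexity of the quadratic in (9) then gives $\tilde\beta=\hat\beta_0+o_P(\sigma_n)$. This applies to the SSE-selected estimator and to NLS, and it extends to $P_{\gamma,v}$ by contiguity. ∎

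### B Two inequalities for the gain

The function $|\chi(i\omega)|^2w(\omega)$ is a positive even polynomial of degree $2(d-1)$. Hence $w=|h(i\omega)|^2$ with $h=\phi/\chi$, where $\phi$ is real, has degree $d-1$, and has its roots in the open left half-plane. Poisson's formula gives $w_{\rm geo}=h(\theta_1)^2$.

The first lemma combines the Bernstein–Walsh argument with the analytic completion of an indicator function, as in [17]. The same function of $q$ governs the Remez inequality on the circle [18].

**Lemma B.1.** *If $q=\mu\{\tau w>1\}$, then*
$$\int\log^+(\tau w)\,d\mu\le d\log\frac{1+\sin(\pi q/2)}{1-\sin(\pi q/2)}.$$

*Proof.* The set $E=\{i\omega:\tau w(\omega)>1\}$ is a finite union of bounded open segments, which we may assume nonempty. Let $\Omega=\mathbb C\setminus(i\mathbb R\setminus E)$.

Let $U$ be the Poisson integral, in the right half-plane, of the indicator of $i\mathbb R\setminus E$. Let $F$ be the zero-free analytic function with $\arg F=\pi U/2$ and $|F(\theta_1)|=1$. Then $F(\theta_1)=e^{i\varphi}$ with $\varphi=\pi(1-q)/2$.

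Since $U$ vanishes on $E$, reflection of $\log F$ extends $F$ to $\Omega$, with $F(-\bar s)=\overline{F(s)}$. The extension has positive real part. It maps the right half-plane into the open first quadrant and the left half-plane into the open fourth quadrant.

Let $\nu_1,\dots,\nu_d$ be the roots of $\chi$, and put
$$b_k(s)=\frac{F(s)-F(\nu_k)}{F(s)+\overline{F(\nu_k)}}.$$
Then $|b_k|<1$ on $\Omega$ and $b_k(\nu_k)=0$. So $\sqrt\tau\,h\prod_kb_k$ is analytic on $\Omega$. Its modulus has upper limit at most $1$ at every boundary point, including infinity. The maximum principle gives
$$\log(\tau w)\le\sum_{k=1}^d\log|b_k|^{-2}\quad\text{on }E.$$

Each $\log|b_k|^{-2}$ is positive and harmonic in the right half-plane, and continuous up to $E$. Its $\mu$-integral over $E$ is therefore at most its value at $\theta_1$. Writing $F(\nu_k)=re^{-i\vartheta}$ with $0<\vartheta<\pi/2$, we get
$$|b_k(\theta_1)|^{-2}=1+\frac{4r\cos\varphi\cos\vartheta}{1+r^2-2r\cos(\varphi+\vartheta)}\le1+\frac{2\cos\varphi}{1-\cos\varphi}=\frac{1+\cos\varphi}{1-\cos\varphi}.$$
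Since $\cos\varphi=\sin(\pi q/2)$, summing over $k$ proves the lemma. ∎

The second lemma applies, one factor at a time, the classical bound for the conjugate of a bounded function.

**Lemma B.2.** $\displaystyle\int\log^+(w/w_{\rm geo})\,d\mu\le d\log\kappa$.

*Proof.* The function $\log(w/w_{\rm geo})$ has mean zero, so the left side equals $\int\big|\log|h/h(\theta_1)|\big|\,d\mu$. Write $h/h(\theta_1)$ as a product of $d$ factors $f_k$ of degree at most one, with $f_k(\theta_1)=1$. Each nonconstant factor has its pole in the open left half-plane, and its zero there or at infinity. It maps the right half-plane onto an open disc that omits $0$. Thus, for some real $y_k$, the function $\log f_k+iy_k$ takes values in the strip $|\operatorname{Im}z|<\pi/2$.

Let $U(x+iy)$ be the Poisson integral of $|x|$ in this strip. It satisfies $U\ge|x|$. It is convex in $x$, hence concave in $y$, and it is even in $y$. The positive harmonic function $U(\log f_k+iy_k)$ dominates $\big|\log|f_k|\big|$. Therefore
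$$\int\big|\log|f_k|\big|\,d\mu\le U(iy_k)\le U(0)=\int_{\mathbb R}\frac{|x|\,dx}{\pi\cosh x}=\log\kappa .$$
Summing over the $d$ factors proves the lemma. ∎
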